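# The Quadratic Cost of Online Newton Steps Revisited

Claude

*Autonomous unpublished manuscript*

**Abstract.** Online Newton Step attains the optimal $O(d\log T)$ regret for exp-concave losses, but it spends order $d^2$ time per round where gradient descent spends order $d$. We study whether this cost is necessary. We prove that optimal regret is attainable in truly subquadratic time per round if and only if online matrix–vector multiplication (OMv) over the integers has a truly subcubic algorithm. More generally, under the OMv conjecture, regret multiplied by time per round is at least $d^{3-o(1)}$ at large polynomial horizons. This is tight for every time budget between $d$ and $d^2$. The lower bound covers all deterministic learners, and all randomised learners whose adversary sees the current iterate. It already holds for least squares, logistic regression and portfolio selection. Both directions use an observation from bandits with delayed feedback: an out-of-date design matrix costs only an additive term.

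## 1 Introduction

The losses of least squares, logistic regression and portfolio selection are exp-concave on bounded domains. For such losses, Online Newton Step (ONS) has regret $O(d\log T)$ over $T$ rounds in dimension $d$ (Hazan et al., 2007). Online gradient descent guarantees only $O(\sqrt T)$ (Zinkevich, 2003). However, ONS updates a $d\times d$ matrix and multiplies it by a vector in every round, which rules it out for large models.

A learner can save time by delaying its own feedback. If it holds each iterate for $m$ rounds, its cost per round falls to about $d+d^2/m$ and its regret rises to $O(md\log T)$. For $1\le m\le d$, the product of the two stays near $d^3$. To our knowledge, no deterministic algorithm has a smaller product, and no lower bound excludes optimal regret at linear cost.

Such a lower bound faces a basic obstacle. Regret compares a sum of losses with one fixed point, so it does not require any particular iterate to solve a linear system.

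We show that a learner with low regret can nevertheless be made to compute a long sequence of exact matrix–vector products. Conversely, these products are the only part of ONS that stands in the way of subquadratic time. Under the OMv conjecture, it follows that delaying the feedback is the best way to trade regret for time.

### 1.1 Related Work

Koren (2013) asked whether the fast rate for stochastic exp-concave optimisation can be obtained more cheaply than through ONS. Mhammedi and Gatmiry (2023) and Wang et al. (2025) removed most of the cost of the projections in ONS. The latter obtain optimal regret in total time $O(d^2T+d^\omega\sqrt{T\log T})$, where $\omega$ is the matrix multiplication exponent. They also give evidence that the resulting $\widetilde O(d^3/\varepsilon)$ time for excess risk $\varepsilon$ is hard to improve. Sketched and first-order methods avoid the $d^2$ term, but their logarithmic bounds need additional structure in the data (Luo et al., 2016; Garber, 2019).

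The closest lower bound is due to Jiang et al. (2023). Under the OMv conjecture, they show that maintaining a least-squares solution takes $d^{2-o(1)}$ time per update if rows can be deleted or if high accuracy is required. With insertions only and constant relative accuracy, nearly linear time suffices. Their hard problems demand a near-minimiser after every update, which a regret bound does not supply. We borrow their use of iterative refinement to turn coarse answers into exact ones. Random walks, which we also use, are familiar from statistical lower bounds (Dekel et al., 2014).

Our starting point is the analysis of delayed generalised linear bandits by Howson et al. (2022). They split the design matrix into an observed part and a missing part, and show that the missing part adds a penalty that does not grow polynomially with the horizon. In their problem the environment imposes the delay. We choose it, so that the design matrix can be updated in batches. Reusing old matrices to save time also appears in Abbasi-Yadkori et al. (2011) and Doikov et al. (2023).

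### 1.2 Contributions

Our main result is Theorem 2. It converts any learner whose regret and cost have product $d^{3-\epsilon}$ into a truly subcubic OMv algorithm. The learner is treated as a black box, with no restriction on its form or its memory. The central step shows that low regret against a fixed comparator forces the learner to track a random walk, provided that the design matrix of the walk has no large eigenvalue.

Theorem 1 gives the converse, through a version of ONS whose design matrix is delayed. Corollaries 1 and 2 state the resulting equivalence and the optimal trade-off between regret and time.

## 2 Problem Formulation

Let $\mathbb B$ be the Euclidean unit ball of $\mathbb R^d$. A learner that plays $\theta_1,\dots,\theta_T$ against losses $f_1,\dots,f_T$ has regret
$$
R_T=\sum_{t=1}^T f_t(\theta_t)-\min_{u\in\mathbb B}\sum_{t=1}^T f_t(u).
$$

### 2.1 Learning Setting

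The learner knows $d$ and $T$. For $t=1,\dots,T$:

1. The learner announces $\theta_t\in\mathbb B$.
2. The adversary, having seen $\theta_1,\dots,\theta_t$, chooses $f_t$.
3. The learner suffers $f_t(\theta_t)$ and observes $\nabla f_t(\theta_t)$. In the lower bound it observes all of $f_t$.

Both players may be randomised. A learner has *regret $R$* and *cost $S$* if, against every adversary, $\mathbb E[R_T]\le R$ and its expected total running time is at most $ST$. For a deterministic learner, this is equivalent to requiring both bounds on every fixed sequence of losses.

Time is measured on a word RAM with words of logarithmic length. The numbers exchanged are binary fractions with $O(\log(dT))$ bits. The lower bound only needs the learner to accept inputs with $\log_2T$ fractional bits.

In the *OMv problem* of size $N$, an algorithm receives $M\in\{0,1\}^{N\times N}$ and then $v_1,\dots,v_N\in\{0,1\}^N$. It must output the integer vector $Mv_j$ before it sees $v_{j+1}$. On every fixed input, all outputs must be correct with probability at least $2/3$. We call OMv *truly subcubic* if this is possible in time $O(N^{3-\delta})$ for some $\delta>0$.

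The OMv conjecture of Henzinger et al. (2015) says that no such algorithm exists even for the Boolean product, which only asks which entries of $Mv_j$ are non-zero. It therefore implies that our version is not truly subcubic.

### 2.2 Assumptions

The upper bound holds for the following class of losses.

**Assumption 1 (Curvature).** For a known constant $\gamma\in(0,1/16]$ and all $\theta,u\in\mathbb B$, we have $\|\nabla f_t(\theta)\|\le1$ and
$$
f_t(\theta)-f_t(u)\le\psi\big(\langle\nabla f_t(\theta),\theta-u\rangle\big),\qquad \psi(s):=s-\tfrac\gamma2s^2 .
$$

A $\kappa$-exp-concave loss with gradients in $\mathbb B$ satisfies this with $\gamma=\frac12\min\{1/8,\kappa\}$ (Hazan et al., 2007, Lemma 3). The lower bound needs only a single link function.

**Assumption 2 (Generalised Linear Losses).** The losses are $f_t(\theta)=\phi(\langle x_t,\theta\rangle)$, where the adversary chooses $x_t$ with $\|x_t\|\le1/2$. The function $\phi$ is fixed and twice differentiable, with $\dot\phi\ge1/4$ and $\ddot\phi\le4$ on $[-1/2,1/2]$.

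The squared loss $\phi(z)=\frac12(1+z)^2$, the logistic loss $\log(1+e^z)$ and the logarithmic loss $-\log(1-z)$ satisfy both assumptions, with $\gamma=1/16$.

### 2.3 Notation

Unmarked norms are Euclidean for vectors and spectral for matrices. We write $\|x\|_A^2=x^\top Ax$, use $\preceq$ for the semidefinite order, and let $\lambda_1(A)$ be the largest eigenvalue of $A$. The notation $\widetilde O$ hides polylogarithmic factors, and constants may depend on $\gamma$.

## 3 Delayed ONS

This section shows that everything in ONS, apart from its matrix–vector products, can be done in subquadratic time. The algorithm takes steps $k=1,2,\dots$, and step $k$ produces a vector $g_k\in\mathbb B$. Outer products enter the design matrix in blocks of $\tau$ steps. Let
$$C_i^k=\mathbb 1\{i\le\tau\lfloor(k-1)/\tau\rfloor\}$$
indicate that the $i$-th outer product has arrived by step $k$. Following Howson et al. (2022), we use the total, observed and missing design matrices
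$$
V_k=\lambda I+\sum_{i\le k}g_ig_i^\top,\qquad W_k=\lambda I+\sum_{i\le k}C_i^kg_ig_i^\top,\qquad Z_k=V_k-W_k .
$$

### 3.1 Estimation Procedure

Linear terms are cheap to accumulate, so we delay only the quadratic ones. Let $z_k$ minimise
$$
F_k(u)=\frac{\gamma\lambda}2\|u\|^2+\sum_{i<k}\Big(\langle g_i,u-z_i\rangle+\frac\gamma2C_i^k\langle g_i,u-z_i\rangle^2\Big)
$$
over $\mathbb R^d$. Explicitly,
$$
z_k=W_k^{-1}b_k,\qquad b_k=\sum_{i<k}\big(C_i^k\langle g_i,z_i\rangle-1/\gamma\big)g_i. \tag{1}
$$

Algorithm 1 needs no projection in a matrix norm. When $z_k$ is far from $\mathbb B$, it takes a virtual step along a separating direction, as in Garber and Kretzu (2022). Otherwise it uses the surrogate gradient of Cutkosky (2020), which Wang et al. (2025) also apply to ONS.

> **Algorithm 1: Delayed ONS**
>
> **Input:** $\gamma$ and a delay $\tau$. Set $\lambda=\max\{\tau,4/\gamma\}$.
>
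> For $k=1,2,\dots$, until $T$ rounds have been played:
>
> 1. Compute $z_k$ from (1).
> 2. If $\|z_k\|>2$, take a *virtual step*: set $g_k=z_k/\|z_k\|^2$.
> 3. Otherwise take a *real step*. Play $\theta_t=z_k/\max\{1,\|z_k\|\}$ in the next round $t$ and observe $\nabla_t=\nabla f_t(\theta_t)$. If $\|z_k\|>1$ and $\langle\nabla_t,\theta_t\rangle<0$, set $g_k=\nabla_t-\langle\nabla_t,\theta_t\rangle\theta_t$. If not, set $g_k=\nabla_t$.

### 3.2 Regret Bounds for Delayed ONS

**Theorem 1.** *Under Assumption 1, Algorithm 1 takes at most $6T$ steps and*
$$
R_T\le\frac d\gamma\log\Big(1+\frac{6T}{d\lambda}\Big)+\frac{\gamma\tau}2+2 .
$$
*If OMv of size $d$ can be solved in time $\mathsf{OMv}(d)$, then the choice $\tau=d$ gives a learner with regret $O(d\log T)$ and cost $\widetilde O(\mathsf{OMv}(d)/d+d^{1.81})$.*

*Proof.* The function $F_k$ has Hessian $\gamma W_k$ and minimiser $z_k$. The quadratic terms that arrive later are non-negative, so
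$$
\min F_{k+1}\ge\min_u\big\{F_k(u)+\langle g_k,u-z_k\rangle\big\}=\min F_k-\frac1{2\gamma}\|g_k\|^2_{W_k^{-1}}.
$$
Fix $u\in\mathbb B$ and put $s_k=\langle g_k,z_k-u\rangle$. We have $\min F_1=0$ and $F_{m+1}(u)\le\frac{\gamma\lambda}2\|u\|^2-\sum_{k\le m}\psi(s_k)$. Hence, after any number $m$ of steps,
$$
\sum_{k\le m}\psi(s_k)\le\frac{\gamma\lambda}2\|u\|^2+\frac1{2\gamma}\sum_{k\le m}\|g_k\|^2_{W_k^{-1}}. \tag{2}
$$

To count the steps, take $u=0$. A virtual step has $s_k=1$, so $\psi(s_k)\ge3/4$. A real step has $|s_k|\le2$, so $\psi(s_k)\ge-3$. The right side of (2) is at most $m/(2\gamma\lambda)\le m/8$. Thus $\frac34(m-T)-3T\le m/8$, which gives $m\le6T$.

Now let $u\in\mathbb B$ be arbitrary. A virtual step has $s_k\in[1/2,3/2]$, so $\psi(s_k)\ge0$. In a real step, we claim that $\langle\nabla_t,\theta_t-u\rangle\le s_k\le3$. The upper bound holds because $\|z_k-u\|\le3$. If $g_k=\nabla_t$, the lower bound holds because $\langle\nabla_t,z_k-\theta_t\rangle\ge0$. Otherwise $\langle g_k,z_k\rangle=0$ and $\langle\nabla_t,\theta_t\rangle<0$, so
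$$
s_k=\langle\nabla_t,\theta_t\rangle\langle\theta_t,u\rangle-\langle\nabla_t,u\rangle\ge\langle\nabla_t,\theta_t-u\rangle .
$$
As $\psi$ increases on $(-\infty,3]$, Assumption 1 gives $f_t(\theta_t)-f_t(u)\le\psi(s_k)$. The regret against $u$ is therefore at most the right side of (2).

It remains to pass from the observed design matrix to the total one. At most $\tau$ outer products are missing, so $Z_k\preceq\tau I\preceq(\tau/\lambda)W_k$. This yields the comparison used by Howson et al. (2022):
$$
W_k^{-1}\preceq(1+\tau/\lambda)V_k^{-1}\preceq2V_k^{-1}.
$$
The elliptical potential lemma (Lemma 5) and $\gamma\lambda/2\le\gamma\tau/2+2$ now give the regret bound. The following lemma, proved in Appendix A, gives the cost.

**Lemma 1.** *With $\tau=d$, Algorithm 1 can be implemented on a word RAM at cost $\widetilde O(\mathsf{OMv}(d)/d+d^{1.81})$, with $O(1)$ additional expected regret. The implementation is deterministic if the OMv algorithm is.* ∎

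**Remark 1.** Direct multiplication gives a deterministic learner of cost $\widetilde O(d^2)$. Since $\psi$ is concave, an average of losses satisfying Assumption 1 also satisfies it. We may therefore hold each iterate for $m$ rounds and pass on the average gradient. This standard device gives regret $O(md\log T)$ at cost $\widetilde O(d+d^2/m)$.

## 4 Matrix–Vector Products from a Learner

Fix an integer $c\ge16$ and exponents $\alpha,\beta\ge1$ with $\alpha+\beta=3-\epsilon$, where $\epsilon>0$. Increasing them slightly if necessary, we take the exponents to be rational. Suppose that, under Assumption 2, a learner has regret $R=d^\alpha$ and cost $S=d^\beta$ at horizon $T=d^c$.

Let $n\ge16$ be a power of two and set $d=2n$. We use one run of the learner, called a *session*, to multiply a matrix $M\in\{0,1\}^{n\times n}$ by many vectors.

Let $\rho$ be the largest power of two not exceeding $n^{\epsilon/3}$, and let $J$ be the largest power of two not exceeding $Tn/(\rho^2R)$. Set
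$$
K=\frac n\rho,\qquad\tau=\frac JK,\qquad h=\frac{n^6}J,\qquad\eta=\frac1{2^{11}\tau h}=\frac K{2^{11}n^6},\qquad L=2\log_2n .
$$
We have $2n\le R\le4n^{2-\epsilon}$ and $\rho^3\le n^\epsilon$, so $J>T/(8n)$ and
$$
n^{15}\le J\le T/2,\qquad\tau R\le T/\rho,\qquad TS\le16Jn^2/\rho. \tag{3}
$$

### 4.1 Steering Procedure

Write $\theta=(\theta',\theta'')\in\mathbb R^n\times\mathbb R^n$ and define
$$
\Delta(\theta)=\theta''-M\theta'/n,\qquad w_i=\tfrac1{64}\big(-M^\top e_i/n,\;e_i\big),
$$
where $e_i$ is a coordinate vector. Then $\langle w_i,\theta\rangle=\Delta_i(\theta)/64$. An iterate with $\Delta(\theta)=0$ reveals the product $M\theta'$.

Our losses will penalise $\Delta$ while steering $\theta'$ towards a moving target $a$. The session stores $a$ and the last accepted iterate $\vartheta$, both initially zero.

> **Algorithm 2: Request$(q)$, for $\|q\|\le1$**
>
> 1. Draw a uniform sign $\sigma$ and set $a\leftarrow a+h\sigma q$. Abort the session if $\|a\|>1/n$.
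> 2. Abort if $T$ rounds have been used. Otherwise receive the next iterate $\theta_t$. Call the round *far* if $\|\theta_t'-a\|>h/8$.
> 3. If the round is not far, set $y_t=0$. If it is far, choose $y_t$ with
> $$\|y_t\|\le\eta,\qquad\langle y_t,\theta_t'-a\rangle\ge\tfrac\eta2\|\theta_t'-a\|.$$
> 4. Draw $i_t$ uniformly from $\{1,\dots,n\}$ and send the learner
> $$x_t=(y_t,0)+\operatorname{sign}\big(\Delta_{i_t}(\theta_t)\big)\,w_{i_t}.$$
> 5. If the round was far, return to step 2. Otherwise output
> $$\hat q=\frac\sigma h(\theta_t'-\vartheta'),\qquad\hat m=\frac{\sigma n}h(\theta_t''-\vartheta''),$$
> and set $\vartheta\leftarrow\theta_t$.

For step 3, we round the vector of length $3\eta/4$ in the direction of $\theta_t'-a$ to within $\eta/4$. This needs fewer than $\log_2T$ fractional bits. We have $\|x_t\|\le1/16$. Each round reads one row of $M$, so it takes $\widetilde O(n)$ time outside the learner.

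Each accepted iterate lies within $h/8$ of its target. A completed request therefore satisfies
$$
\|\hat q-q\|\le\frac14,\qquad\hat m-M\hat q=\frac{\sigma n}h\big(\Delta(\vartheta_{\rm new})-\Delta(\vartheta_{\rm old})\big). \tag{4}
$$

### 4.2 A Delayed Cache

A learner may stop responding in a direction that is requested too often. We therefore handle such directions ourselves. Let $V=\sum_jq_jq_j^\top$ be the total design matrix of the requests made so far. Updating it after every request would cost $n^2$, as much as multiplying by $M$. We instead keep an observed matrix $W$, which is set equal to $V$ after every $\tau$ requests.

At each such refresh, apply Lemma 7 to $W$ with $\xi=1/(8n)$. This gives approximate eigenvalues $D_{ii}$ and approximate eigenvectors $\widetilde U$. Let $P$ consist of the columns of $\widetilde U$ with $D_{ii}>\tau$, and compute $MP$ directly. Initially $P$ is empty.

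> **Algorithm 3: Multiply$(v)$, for $v\in\{0,1\}^n$**
>
> 1. Set $r_0=v/n$.
> 2. For $\ell=0,\dots,L-1$:
>    - using the current cache, compute $q_\ell=r_\ell-PP^\top r_\ell$ and $o_\ell=(MP)P^\top r_\ell$;
>    - obtain $(\hat q_\ell,\hat m_\ell)$ from Request$(q_\ell)$;
>    - set $r_{\ell+1}=2(q_\ell-\hat q_\ell)$.
> 3. Round $n\sum_{\ell<L}2^{-\ell}(o_\ell+\hat m_\ell)$ to the nearest integer vector, and output it as the *candidate* for $Mv$.

A session handles at most $\lfloor J/L\rfloor$ vectors, so it makes at most $J$ requests. By (4), $\|r_\ell\|\le1/2$ for every $\ell$. The arithmetic in Algorithm 3 is exact. Each pass through the loop adds $O(\log n)$ bits, so all numbers have $O(\log^2n)$ bits.

### 4.3 Lower Bounds

**Theorem 2.** *Fix $\phi$ as in Assumption 2, an integer $c\ge16$, and $\alpha,\beta\ge1$ with $\alpha+\beta<3$. Suppose that a learner has regret $d^\alpha$ and cost $d^\beta$ at horizon $T=d^c$, for all large $d$. Then OMv is truly subcubic. This remains true if regret is measured only against comparators with $\|u\|_1\le1$.*

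*Proof.* We first bound the expected time of one session, using three lemmas proved in Appendix A. The first shows that the delay adds only $O(\tau)$ to the eigenvalue threshold of the cache, and that this loss does not build up across refreshes.

**Lemma 2.** *Every request has norm at most $1$, the matrix $P$ has at most $K$ columns, and $V\preceq4\tau I$ throughout the session.*

The second turns the regret bound into a tracking bound. Let $N_{\rm far}$ be the number of far rounds.

**Lemma 3.** *With the sum taken over the rounds of the session,*
$$
\frac{\mathbb E[N_{\rm far}]}{2^{19}\tau}+\frac1{512n}\,\mathbb E\sum_t\|\Delta(\theta_t)\|_1\le R .
$$

The third relates the second term to the accuracy of the candidates.

**Lemma 4.** *The number of incorrect candidates is at most $(8n^2/h)\sum_t\|\Delta(\theta_t)\|_1$.*

*Aborted sessions.* At most $J\le T/2$ rounds are not far. Running out of rounds therefore requires $N_{\rm far}\ge T/2$. By Lemma 3, (3) and Markov's inequality, this has probability at most $2^{20}/\rho$.

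The final target $a_*$ is a sum of at most $J$ martingale differences, each of norm at most $h$. Hence
$$
\mathbb P(\|a_*\|>1/n)\le n^2Jh^2=n^{14}/J\le1/n .
$$
After an abort, we compute the session's outstanding products directly. The expected time spent on this is $O(Jn^2/\rho)$.

*Incorrect candidates.* By Lemmas 3 and 4, their expected number is at most $2^{12}n^3R/h=O(J/n)$. We detect them with the test of Freivalds (1977). Let $N$ be the size of the OMv instance to be solved, which will be polynomial in $n$. At the start of the session, draw $\zeta$ uniformly from $\{1,\dots,N^4\}^n$ and compute $M^\top\zeta$. Accept a candidate $z$ if $\langle\zeta,z\rangle=\langle M^\top\zeta,v\rangle$, and otherwise compute $Mv$ directly.

The tests have no effect on Algorithms 2 and 3, so the candidates are independent of $\zeta$. An incorrect candidate is thus accepted with probability at most $N^{-4}$. Testing and recomputing take expected time $\widetilde O(Jn)$.

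*Remaining work.* The learner and Algorithm 2 take expected time $TS+\widetilde O(Tn)$, which is $\widetilde O(Jn^2/\rho)$ by (3) and $S\ge n$. By Lemma 2, using the cache takes $\widetilde O(nK)=\widetilde O(n^2/\rho)$ time per request. At a refresh, we add the missing outer products in groups of $n$. By Lemma 6, this takes $\widetilde O(n^{1.81})$ time per request. The at most $K$ eigendecompositions and products $MP$ take $\widetilde O(n^5)$ time in total.

Since $\epsilon\le1$, a session therefore takes expected time
$$
\widetilde O\big(J(n^{2-\epsilon/3}+n^{1.81})\big)=\widetilde O\big(Jn^{2-\epsilon/6}\big). \tag{5}
$$

*Solving OMv.* Given an instance of size $N$, let $n$ be the largest power of two with $(2n)^c\le N$. Then $n=\Theta(N^{1/c})$ and $J\le N$. Pad the matrix with zeros and split it into $\lceil N/n\rceil^2$ tiles of size $n\times n$. Each incoming vector gives one product per tile, and the answer is assembled from these.

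Each tile handles its $N$ products in $O(NL/J)$ consecutive sessions, with a fresh learner for every session. By (5), the total expected time is
$$
\widetilde O\big((N/n)^2\cdot N\cdot n^{2-\epsilon/6}\big)=\widetilde O\big(N^{3-\epsilon/(6c)}\big).
$$
There are at most $N^3$ tests, so all answers are correct with probability at least $1-1/N$. Stop the algorithm if it exceeds ten times the bound on its expected time. For large $N$, the result is a truly subcubic algorithm with error probability at most $1/10+1/N\le1/3$. ∎

**Corollary 1.** *The following statements are equivalent.*

1. *OMv is truly subcubic.*
2. *For some $\epsilon\in(0,1]$, a learner has regret $O(d\log T)$ and cost $\widetilde O(d^{2-\epsilon})$ under Assumption 1.*
3. *For the squared loss, a learner satisfies the hypothesis of Theorem 2 for some $c,\alpha,\beta$.*

*Proof.* Theorem 1 shows that the first statement implies the second. The second implies the third with $c=16$, $\alpha=1+\epsilon/3$ and $\beta=2-2\epsilon/3$. Theorem 2 shows that the third implies the first. ∎

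**Corollary 2.** *Assume the OMv conjecture. Let $T=d^c$ for an integer $c\ge16$, and let $\beta\in[1,2)$. Under Assumption 1, the smallest exponent $\alpha$ for which regret $d^{\alpha+o(1)}$ is attainable at cost $d^{\beta+o(1)}$ is $3-\beta$. In particular, no learner has regret $\widetilde O(d)$ at cost $O(d^\beta)$.*

*Proof.* Remark 1 with $m=\lceil d^{2-\beta}\rceil$ attains this exponent. If $\alpha<3-\beta$, we can increase both exponents so that they are at least one and their sum is still below three. Theorem 2 then contradicts the conjecture. ∎

**Remark 2.** Theorem 2 applies to portfolio selection. Take $2d$ assets with price relatives $1-x_{t,i}$ and $1+x_{t,i}$. A portfolio $(p^+,p^-)$ has return $1-\langle x_t,p^+-p^-\rangle$, and $p^+-p^-$ ranges over the $\ell_1$ unit ball. The lower bound therefore holds even when all price relatives lie in $[1/2,3/2]$.

**Remark 3.** Online-to-batch conversion guarantees excess risk $\varepsilon=R/T$ in time $RS/\varepsilon$. Under the OMv conjecture, and at the horizons of Theorem 2, no regret bound in our setting can therefore lower the exponent of $d$ in the $\widetilde O(d^3/\varepsilon)$ time of Wang et al. (2025). This places no restriction on methods designed directly for independent samples.

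## 5 Conclusion

We have shown that optimal regret for exp-concave losses is attainable in truly subquadratic time exactly when OMv is truly subcubic. Under the OMv conjecture, ONS has the optimal cost exponent. A budget of $d^2/m$ per round is then as harmful as receiving feedback in batches of $m$ rounds. Delayed design matrices serve both directions of the proof, because they allow batched updates at an additive price.

The lower bound has three limits besides being conditional. It does not cover randomised learners whose adversary must choose the loss before seeing the iterate. It requires the learner to announce a parameter vector, so it does not cover forecasters that output only a scalar prediction. Finally, it uses horizons of at least $d^{16}$, an exponent that we have not optimised.

## Appendix A Missing Proofs

### Proof of Lemma 1

*Rounding.* Let $\xi$ be a sufficiently small constant multiple of $T^{-3}$. Read the gradients, and compute $z_k$, $g_k$ and $\theta_t$, to within $\xi$, keeping $g_k$ and $\theta_t$ in $\mathbb B$. Define $F_k$, $W_k$ and $b_k$ exactly from the stored values, so that errors do not compound.

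By induction on (1), $|\langle g_k,z_k\rangle|\le2$ and $\|z_k\|=O(T)$ during the first $6T+1$ steps. Each one-step inequality in the proof of Theorem 1 therefore changes by $O(T\xi)$. The slack in the constants $3/4$ and $-3$ absorbs this in the count of steps, and the regret increases by $O(1)$.

*Time.* Maintaining $b_k$ takes $\widetilde O(d)$ amortised time per step. In the first block, $W_k=\lambda I$ and (1) is trivial. At the start of each later block, we update $W_k$ and approximate its inverse. By Lemma 6, this takes $\widetilde O(d^{2.81})$ time.

Write the approximate inverse and each $b_k$ in binary, separating positive and negative entries. The $d$ products in the block then reduce to polylogarithmically many OMv instances of size $d$. Charging each block to the $d$ steps of the preceding one gives the stated cost.

*Errors.* If the OMv algorithm is randomised, take the majority answer of $O(\log(dT))$ independent copies. Condition on the adversary's random bits. The error-free run then presents a fixed list of OMv instances, and the actual run agrees with it until the first error. A union bound makes the probability of any error at most $1/T$.

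If an error causes the time bound to be exceeded, the learner plays zero from then on. The regret is always at most $2T$, so errors add $O(1)$ to its expectation. ∎

### Proof of Lemma 2

Consider the requests between two refreshes. Let $U$ and $D$ be as in Lemma 7, taking $U=I$ and $D=0$ before the first refresh. Let $\Pi$ project onto the columns of $U$ with $D_{ii}>\tau$. Then
$$\|PP^\top-\Pi\|\le2\xi+\xi^2\le3\xi.$$

Each request has the form $q=(I-PP^\top)r$ with $\|r\|\le1/2$. Put $\bar q=(I-\Pi)r$. Then $\|\bar q\|\le1/2$ and $\|q-\bar q\|\le3\xi/2$. It follows that $\|q\|\le1$ and $\|qq^\top-\bar q\bar q^\top\|\le3\xi$.

Consequently $\operatorname{tr}W\le J$ and $\operatorname{tr}D\le J+n\xi$. Every $D_{ii}$ is at least $-\xi$. The number of entries above $\tau$ is thus at most $(J+2n\xi)/\tau<K+1$.

Now write $V=W+Z$, where the missing matrix $Z$ is a sum of at most $\tau$ terms $qq^\top$. Let $\bar Z$ be the corresponding sum of the terms $\bar q\bar q^\top$, and put $A=UDU^\top+\bar Z$. Then $\|V-A\|\le\xi+3\xi\tau$.

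Since $\Pi\bar Z=0$, the matrix $A$ commutes with $\Pi$. On the range of $\Pi$ it equals $UDU^\top$, whose eigenvalues are at most $\lambda_1(W)+\xi$. On the kernel of $\Pi$ its eigenvalues are at most $\tau+\|\bar Z\|\le2\tau$. Therefore
$$
\lambda_1(V)\le\max\{\lambda_1(W),2\tau\}+5\xi\tau .
$$
There are at most $K\le n$ periods between refreshes, and initially $W=0$. By induction, $\lambda_1(V)\le2\tau+5\xi\tau n\le4\tau$. ∎

### Proof of Lemma 3

For the analysis, send $x_t=0$ from the end of the session until round $T$. These rounds add nothing to the regret, and the session becomes a valid adversary.

Let $a_*$ be the final target, and take the comparator $u=(a_*,Ma_*/n)$. The abort rule gives $\|a_*\|\le1/n+h\le2/n$. Each column of $M$ sums to at most $n$, so
$$
\|u\|_1\le2\|a_*\|_1\le4/\sqrt n\le1 .
$$
Hence $\mathbb E\sum_t\big(f_t(\theta_t)-f_t(u)\big)\le R$.

Consider a round $t$ of the session, and let $a_t$ be the target in that round. Let $\mathcal F_t$ be generated by the learner's random bits and all draws in Algorithm 2 up to and including $i_t$. Since $\Delta(u)=0$, we can write
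$$
s_t:=\langle x_t,\theta_t-u\rangle=p_t-\langle y_t,a_*-a_t\rangle,\qquad p_t:=\frac{|\Delta_{i_t}(\theta_t)|}{64}+\langle y_t,\theta_t'-a_t\rangle .
$$
Both $p_t$ and $y_t$ are $\mathcal F_t$-measurable. Also $0\le p_t\le\sqrt2/64+2\eta\le1/16$.

The difference $a_*-a_t$ is the sum of $h\sigma_jq_j$ over the later requests. There are at most $J$ of these, and each sign $\sigma_j$ is drawn after $q_j$ has been fixed. Given $\mathcal F_t$, the terms are therefore bounded martingale differences. It follows that $\mathbb E[s_t\mid\mathcal F_t]=p_t$ and, by Lemma 2,
$$
\mathbb E[s_t^2\mid\mathcal F_t]=p_t^2+h^2\,\mathbb E\Big[\sum_{j\text{ later}}\langle y_t,q_j\rangle^2\,\Big|\,\mathcal F_t\Big]\le p_t^2+4\tau h^2\|y_t\|^2 .
$$

Taylor's theorem and Assumption 2 give
$$f_t(\theta_t)-f_t(u)\ge\dot\phi(\langle x_t,\theta_t\rangle)\,s_t-2s_t^2.$$
The slope is $\mathcal F_t$-measurable and at least $1/4$. Therefore
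$$
\mathbb E\big[f_t(\theta_t)-f_t(u)\mid\mathcal F_t\big]\ge\frac{p_t}4-2p_t^2-8\tau h^2\|y_t\|^2\ge\frac{p_t}8-8\tau h^2\|y_t\|^2 .
$$

If the round is not far, the right side equals $|\Delta_{i_t}(\theta_t)|/512$. If it is far, then $\langle y_t,\theta_t'-a_t\rangle\ge\eta h/16$. The right side then exceeds $|\Delta_{i_t}(\theta_t)|/512$ by at least
$$
\frac{\eta h}{128}-8\tau h^2\eta^2=\frac{\eta h}{256}=\frac1{2^{19}\tau}.
$$
Finally, $i_t$ is drawn uniformly after $\theta_t$ has been announced, so $|\Delta_{i_t}(\theta_t)|$ has conditional mean $\|\Delta(\theta_t)\|_1/n$. Taking expectations and summing over the rounds proves the lemma. ∎

### Proof of Lemma 4

Each pass of Algorithm 3 satisfies $r_\ell=PP^\top r_\ell+\hat q_\ell+r_{\ell+1}/2$. Multiplying by $M$ and iterating gives
$$
Mv=n\sum_{\ell<L}2^{-\ell}\big(o_\ell+M\hat q_\ell\big)+n2^{-L}Mr_L .
$$
We have $2^L=n^2$ and $\|Mr_L\|_\infty\le\sqrt n/2$, so every entry of the last term is at most $1/4$ in absolute value. A candidate can therefore be incorrect only if
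$$
n\sum_{\ell<L}\|\hat m_\ell-M\hat q_\ell\|_\infty\ge\frac14 .
$$

Now sum the left side over all candidates in the session and apply (4). The initial $\vartheta$ has $\Delta(\vartheta)=0$, and each accepted iterate appears in at most two requests. The total is thus at most $(2n^2/h)\sum_t\|\Delta(\theta_t)\|_1$. Each incorrect candidate contributes at least $1/4$ to it, which proves the lemma. ∎

## Appendix B Standard Results

**Lemma 5 (Elliptical Potential Lemma).** *If $\|g_k\|\le1$ and $V_k=\lambda I+\sum_{i\le k}g_ig_i^\top$, then*
$$\sum_{k\le m}\|g_k\|^2_{V_k^{-1}}\le d\log\Big(1+\frac m{d\lambda}\Big).$$

*Proof.* By the matrix determinant lemma,
$$\|g_k\|^2_{V_k^{-1}}=1-\frac{\det V_{k-1}}{\det V_k}\le\log\frac{\det V_k}{\det V_{k-1}}.$$
The sum telescopes, and $\det V_m\le(\lambda+m/d)^d$ by the AM–GM inequality. ∎

In the last two lemmas, $\nu\ge n$ is a size parameter. Matrix entries have $\operatorname{polylog}\nu$ bits, and $\widetilde O$ hides powers of $\log\nu$.

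**Lemma 6 (Multiplication and Inversion).** *Two $n\times n$ matrices can be multiplied exactly in time $\widetilde O(n^{2.81})$. If $I\preceq A\preceq\nu I$, then $A^{-1}$ can be computed to within $1/\nu$ in the same time.*

The first statement is due to Strassen (1969). The second follows from the Newton iteration $X\leftarrow X(2I-AX)$, started at $I/\nu$. Each iteration squares the residual $I-AX$, so $O(\log\nu)$ iterations at $O(\log\nu)$ bits suffice.

**Lemma 7 (Approximate Eigendecomposition).** *Let $A$ be a symmetric $n\times n$ matrix with $\|A\|\le\nu$, and let $\xi\ge1/\nu$. In deterministic time $\widetilde O(n^4)$, one can compute a diagonal matrix $D$ and a matrix $\widetilde U$, both with $O(\log\nu)$-bit entries, such that*
$$
\|\widetilde U-U\|\le\xi\qquad\text{and}\qquad\|A-UDU^\top\|\le\xi
$$
*for some orthogonal matrix $U$.*

This is the classical Jacobi method (Golub and Van Loan, 2013, Section 8.5). Each rotation takes $O(n^2)$ operations and multiplies the squared off-diagonal Frobenius norm by at most $1-2/(n(n-1))$. Thus $O(n^2\log\nu)$ rotations suffice. The rotations are orthogonal, so rounding errors accumulate additively.
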